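# A SHORT PROOF OF THE ASYMPTOTIC EXPANSION OF THE REGULARIZED PERIMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amstutz approximated the perimeter of a bounded $\mathcal C^2$ domain of $\mathbb R^N$, $N\in\{2,3\}$, through the squared $L^2$ distance $E_\varepsilon$ between its characteristic function and an elliptic regularization of order $2m$. He proved that $E_\varepsilon=\varepsilon\kappa_m\mathrm{Per}+O(\varepsilon^{(N+4)/(N+2)})$. In this paper, a short and self-contained proof is given under the same assumptions, with the smaller remainder $O(\varepsilon^2)$. The derivative of $E_\varepsilon$ in $\varepsilon$ is written as a boundary flux, which is compared with that of a half-space by Taylor's formula. One further observation lowers the remainder to $O(\varepsilon^3)$, an order attained by the ball for $N=3$ and $m=1$.

**1. Introduction.** A perimeter penalty is a common way to limit the complexity of the designs produced by topology optimization. It is hard to combine with the nucleation of holes, because a small hole changes the perimeter and the volume at different orders. Amstutz [1] therefore replaced the perimeter by a functional defined through an elliptic equation. Related functionals are studied in [2, 3]. The method rests on an asymptotic expansion, of which we give here a simpler proof.

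Throughout, $N\in\{2,3\}$, $m\ge1$ is an integer, and $\Omega\subset\mathbb R^N$ is a bounded open set with $\mathcal C^2$ boundary. We write $u$ for its characteristic function, $n$ for its outward unit normal, $\sigma$ for the surface measure, and $\mathrm{Per}(\Omega)=\sigma(\partial\Omega)$. Given $\varepsilon>0$, let $u_\varepsilon\in H^m(\mathbb R^N)$ be the weak solution of

$$\varepsilon^{2m}(-\Delta)^m u_\varepsilon+u_\varepsilon=u, \tag{1.1}$$

and set

$$E_\varepsilon(\Omega)=\|u-u_\varepsilon\|_{L^2(\mathbb R^N)}^2 .$$

Our main result is the following.

THEOREM 1.1. *Under the above assumptions there is a constant $c$, depending only on $\Omega$ and $m$, such that for all $\varepsilon>0$*

$$|E_\varepsilon(\Omega)-\varepsilon\kappa_m\mathrm{Per}(\Omega)|\le c\,\varepsilon^2,\qquad\text{where}\qquad \kappa_m=\frac1\pi\int_0^\infty\frac{t^{4m-2}}{(1+t^{2m})^2}\,dt .$$

*In particular, $\kappa_1=1/4$ and $\kappa_2=3/2^{7/2}$.*

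Since $(N+4)/(N+2)<2$, this statement contains [1, Theorem 1.1].

The proof in [1] writes $E_\varepsilon(\Omega)$ as a double surface integral with a matrix-valued kernel. This integral is localized in charts at an intermediate scale, which leaves four remainders. They are controlled by pointwise bounds on the kernel and its derivative, and a density argument ends the proof. None of these steps is needed below. We use one scalar kernel, of which we only need that it is even and has finite moments, and there is one remainder.

Our tools have precedents. Applying the divergence theorem to the derivative in the scale parameter is a known device for the heat semigroup [11, 13]. The closest forms of our identity (2.4) are those of Beretti and Gennaioli [6, proof of Proposition 2.10], for the Gaussian kernel, and of Eleuteri, Lussardi, and Torricelli [7, section 4], for other convolution kernels. Mellet and Wu [12, section 5] use the divergence theorem in a similar way for a functional built on the second order equation. The passage from a Fourier multiplier to its kernel is used in [4], and related limits are obtained through the covariogram in [8] and by a covering argument in [9]. These arguments identify a limit without giving a rate. As for remainders, Knüpfer and Shi [10, Proposition 2.12] express the second order term of nonlocal perimeters with nonnegative kernels through the region between the set and its tangent half-spaces. For the heat content, van den Berg and Gittins [5] obtain uniform bounds under a two-sided ball condition.

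What we add is the observation that these ideas apply directly to (1.1), for every $m$, and yield the rate at once. Indeed, the flux carries a weight which is small exactly where $\Omega$ differs from its tangent half-space, so that neither the sign nor the explicit form of the kernel matters. No result of the works cited above is used in the proofs.

Section 2 contains the whole proof of Theorem 1.1. The next two sections are complements. Section 3 improves the remainder to $O(\varepsilon^3)$, and section 4 recovers the version for general multipliers given in [1, Theorem 2.1]. Section 5 concludes.

**2. Proof of the asymptotic expansion.** We denote the scalar product by $\langle\cdot,\cdot\rangle$, set $s_+=\max(s,0)$, and use the unitary Fourier transform $\hat f(\xi)=(2\pi)^{-N/2}\int e^{-i\langle x,\xi\rangle}f(x)\,dx$. Integrals without a specified domain are taken over $\mathbb R^N$.

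**2.1. Passage to the frequency domain.** Equation (1.1) gives $\hat u_\varepsilon=\hat u/(1+|\varepsilon\xi|^{2m})$, hence

$$E_\varepsilon(\Omega)=\int M(\varepsilon\xi)\,|\hat u(\xi)|^2d\xi,\qquad M(\xi)=\frac{|\xi|^{4m}}{(1+|\xi|^{2m})^2}. \tag{2.1}$$

By dominated convergence, $E_\varepsilon(\Omega)\to0$ as $\varepsilon\to0$.

The function $1-M$ is rational, has no real pole, and has degree $-2m\le-2$. Its derivatives of order $k\ge0$ are thus $O(|\xi|^{-2-k})$ at infinity, and they belong to $L^2$ because $N\le3$. Define the real radial function $K$ by $(2\pi)^{N/2}\hat K=1-M$. By Plancherel's theorem, $(1+|z|)^kK\in L^2$ for all $k$. By the Cauchy–Schwarz inequality, it follows that $(1+|z|)^kK\in L^1$ for all $k$. Therefore $1-M(\xi)=\int e^{-i\langle z,\xi\rangle}K(z)\,dz$. As $M(0)=0$ and $K$ is even, we get

$$M(\xi)=\int(1-\cos\langle z,\xi\rangle)K(z)\,dz,\qquad \nabla M(\xi)=i\int e^{-i\langle z,\xi\rangle}zK(z)\,dz. \tag{2.2}$$

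**2.2. Reduction to a boundary integral.** Consider the vector field

$$W_\varepsilon(x)=\int u(x-\varepsilon z)\,zK(z)\,dz,\qquad\text{for which}\qquad \hat W_\varepsilon(\xi)=-i\nabla M(\varepsilon\xi)\,\hat u(\xi) \tag{2.3}$$

by (2.2). It is continuous, being the convolution of a bounded function with an integrable one. It is even of class $\mathcal C^1$, since $(1+|\xi|)\nabla M$ and $\hat u$ belong to $L^2$, so that $(1+|\xi|)\hat W_\varepsilon\in L^1$.

As $|\xi||\nabla M(\xi)|$ is bounded, we may differentiate (2.1) under the integral sign. Parseval's equality gives

$$\frac{d}{d\varepsilon}E_\varepsilon(\Omega)=\int\langle\xi,\nabla M(\varepsilon\xi)\rangle\,|\hat u(\xi)|^2d\xi=\int_\Omega\operatorname{div}W_\varepsilon\,dx,$$

and the divergence theorem yields

$$\frac{d}{d\varepsilon}E_\varepsilon(\Omega)=\int_{\partial\Omega}\int u(x-\varepsilon z)\,\langle z,n(x)\rangle\,K(z)\,dz\,d\sigma(x). \tag{2.4}$$

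**2.3. Computation of the leading term.** Fix $x\in\partial\Omega$ and write $n=n(x)$. If $\Omega$ is replaced by its tangent half-space at $x$, then $u(x-\varepsilon z)\langle z,n\rangle$ becomes $\langle z,n\rangle_+$. We use in turn the evenness of $K$, the classical formula $|s|=\frac2\pi\int_0^\infty(1-\cos ts)\,t^{-2}dt$, and (2.2):

$$\int\langle z,n\rangle_+K(z)\,dz=\frac12\int|\langle z,n\rangle|\,K(z)\,dz=\frac1\pi\int_0^\infty\frac{M(tn)}{t^2}\,dt=\kappa_m. \tag{2.5}$$

Fubini's theorem applies here because $|z|K\in L^1$. The substitution $s=t^{2m}$ turns $\kappa_m$ into a beta integral,

$$\kappa_m=\frac{1}{2m\pi}B\Big(2-\frac1{2m},\frac1{2m}\Big)=\frac{2m-1}{4m^2\sin(\pi/2m)},$$

which gives the stated values of $\kappa_1$ and $\kappa_2$.

**2.4. Estimate of the remainder.** Since $\partial\Omega$ is compact and of class $\mathcal C^2$, we can write $\Omega=\{f<0\}$, where $f\in\mathcal C^2(\mathbb R^N)$ is constant outside a compact set and $\nabla f\neq0$ on $\partial\Omega$. Set $\gamma=\max_{\mathbb R^N}\|D^2f\|/(2\min_{\partial\Omega}|\nabla f|)$. For $x\in\partial\Omega$ and $z\in\mathbb R^N$, Taylor's formula gives

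$$\left|\frac{f(x-\varepsilon z)}{\varepsilon|\nabla f(x)|}+\langle z,n(x)\rangle\right|\le\gamma\varepsilon|z|^2 .$$

Thus $f(x-\varepsilon z)$ and $\langle z,n(x)\rangle$ have opposite signs when $z$ lies outside the set

$$Z_\varepsilon(x)=\{z\in\mathbb R^N:\ |\langle z,n(x)\rangle|\le\gamma\varepsilon|z|^2\}.$$

Consequently, $u(x-\varepsilon z)\langle z,n(x)\rangle$ and $\langle z,n(x)\rangle_+$ coincide outside $Z_\varepsilon(x)$. On this set they differ by at most $|\langle z,n(x)\rangle|$. Comparing (2.4) with (2.5), we obtain

$$
\begin{aligned}
\left|\frac{d}{d\varepsilon}E_\varepsilon(\Omega)-\kappa_m\mathrm{Per}(\Omega)\right|
&\le\int_{\partial\Omega}\int_{Z_\varepsilon(x)}|\langle z,n(x)\rangle|\,|K(z)|\,dz\,d\sigma(x)\\
&\le\gamma\varepsilon\,\mathrm{Per}(\Omega)\int|z|^2|K(z)|\,dz .
\end{aligned}
\tag{2.6}
$$

Integrating from $0$ to $\varepsilon$ proves Theorem 1.1. $\square$

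**3. Refinement of the remainder.** The last inequality in (2.6) ignores the fact that $Z_\varepsilon(x)$ is thin. Taking this into account gains one order.

THEOREM 3.1. *Under the assumptions of Theorem 1.1, we have for all $\varepsilon>0$*

$$|E_\varepsilon(\Omega)-\varepsilon\kappa_m\mathrm{Per}(\Omega)|\le\frac{\gamma^2\varepsilon^3}{3}\,\mathrm{Per}(\Omega)\int|z|^3|K(z)|\,dz .$$

*If $N=3$, $m=1$, and $\Omega$ is the unit ball, then $E_\varepsilon(\Omega)=\pi\varepsilon+\pi\varepsilon^3+o(\varepsilon^3)$ as $\varepsilon\to0$. Hence the exponent $3$ cannot be raised in general.*

*Proof.* Let $\rho>0$ and $b=\min(1,\gamma\varepsilon\rho)$. On the sphere $|z|=\rho$, the set $Z_\varepsilon(x)$ is the zone $|\langle z,n(x)\rangle|\le b\rho$. The fraction of the sphere that it covers is $b$ if $N=3$, and $\frac2\pi\arcsin b\le b$ if $N=2$. As $K$ is radial, the first inequality in (2.6) gives

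$$\left|\frac{d}{d\varepsilon}E_\varepsilon(\Omega)-\kappa_m\mathrm{Per}(\Omega)\right|\le\mathrm{Per}(\Omega)\int|z|\min(1,\gamma\varepsilon|z|)^2\,|K(z)|\,dz. \tag{3.1}$$

The first claim follows by integration in $\varepsilon$.

For the unit ball of $\mathbb R^3$, we have $u(x-\varepsilon z)=1$ exactly when $\langle z,n(x)\rangle>\varepsilon|z|^2/2$. Averaging over the spheres $|z|=\rho$ in (2.4) and using dominated convergence, we find

$$\frac{d}{d\varepsilon}E_\varepsilon(\Omega)=\pi\int|z|\Big(1-\frac{\varepsilon^2|z|^2}{4}\Big)_+K\,dz=\pi\int|z|K\,dz-\frac{\pi\varepsilon^2}{4}\int|z|^3K\,dz+o(\varepsilon^2).$$

When $m=1$ we have $1-M=2(1+|\xi|^2)^{-1}-(1+|\xi|^2)^{-2}$, whence $K(z)=(4/|z|-1)e^{-|z|}/(8\pi)$. The last two integrals then equal $1$ and $-12$, so that the derivative is $\pi+3\pi\varepsilon^2+o(\varepsilon^2)$. $\square$

**4. Extension to general multipliers.** In [1], the expansion is deduced from an estimate which is uniform over a class of multipliers. The same three steps give this estimate as well. Below, $c$ stands for constants depending only on $\Omega$.

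THEOREM 4.1. *Let $\Omega$ be as in Theorem 1.1. Let $\Phi\in\mathcal C^\infty(]0,\infty[)$ be real valued and satisfy, for some $a>0$,*

$$|\Phi^{(k)}(t)|\le a\,\frac{t^{2-k}}{(1+t^2)^2}\qquad\forall t>0,\quad k=0,1,2,3. \tag{4.1}$$

*Then, for all $\varepsilon>0$,*

$$\left|\int|\varepsilon\xi|^2\,\Phi(|\varepsilon\xi|)\,|\hat u(\xi)|^2d\xi-\frac\varepsilon\pi\,\mathrm{Per}(\Omega)\int_0^\infty\Phi(t)\,dt\right|\le c\,a\,\varepsilon^{3-N/2}. \tag{4.2}$$

This contains [1, Theorem 2.1], where (4.1) is assumed for $k\le N+1$ and the exponent is $(N+4)/(N+2)<3-N/2$.

*Proof.* Suppose first that $\Phi$ has compact support in $]0,\infty[$. Set $M(\xi)=|\xi|^2\Phi(|\xi|)$ and define $K$ by $(2\pi)^{N/2}\hat K=-M$. Then $K$ is a real radial Schwartz function and (2.2) holds. The derivation of (3.1) therefore applies unchanged, with the first integral in (4.2) in place of $E_\varepsilon(\Omega)$ and $\frac1\pi\int_0^\infty\Phi$ in place of $\kappa_m$.

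By (4.1), the third derivatives of $M$ are bounded by

$$c\sum_{k=0}^3|\xi|^{k-1}|\Phi^{(k)}(|\xi|)|\le \frac{c\,a\,|\xi|}{(1+|\xi|^2)^{2}} .$$

Plancherel's theorem gives $\||z|^3K\|_{L^2}\le c\,a$. By the Cauchy–Schwarz inequality, the integral in (3.1) is thus at most

$$c\,a\left(\int\min(|z|^{-1},\gamma\varepsilon)^4dz\right)^{1/2}\le c\,a\,\varepsilon^{2-N/2},$$

and (4.2) follows by integration in $\varepsilon$.

For a general $\Phi$, choose a smooth function $\eta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty[$. By the Leibniz formula, the functions $\Phi_j(t)=\Phi(t)\,\eta(t/j)\,(1-\eta(jt))$, $j\ge1$, satisfy (4.1) with $a$ replaced by a fixed multiple of $a$. We apply (4.2) to $\Phi_j$ and let $j\to\infty$. Both integrals converge by dominated convergence, because $t^2\Phi(t)$ is bounded and $\Phi$ is integrable. $\square$

**5. Conclusion.** For bounded $\mathcal C^2$ domains in dimensions two and three, the expansion of $E_\varepsilon(\Omega)$ has been reduced to the flux identity (2.4), the half-space value (2.5), and Taylor's formula. Under the assumptions of [1], the regularized perimeter $E_\varepsilon(\Omega)/(\kappa_m\varepsilon)$ converges to $\mathrm{Per}(\Omega)$ with an error $O(\varepsilon^2)$ by Theorem 3.1, in place of $O(\varepsilon^{2/(N+2)})$.
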